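\documentclass[preprint,floatfix,nofootinbib]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\diff}{\,\text{d}}
\newcommand{\given}{\,|\,}
\newcommand{\kl}{D_\text{KL}}
\newcommand{\emed}{E_\text{med}}
\newcommand{\order}{\mathcal{O}}

\begin{document}

\title{Measuring the compression factors in nested sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With $M$ live points, nested sampling (NS) has an error in the log-evidence of about $\sqrt{\kl/M}$, because its compression factors are unknown. We show that they can be measured approximately from the positions of the new live points, and we find the variance of that measurement exactly. Assuming exact sampling from the constrained prior, we prove two consequences. First, consider $d$ parameters, a well-conditioned log-concave prior, and a smooth, well-conditioned likelihood with star-shaped contours about a known maximum that is not far out in the prior. An unmodified NS run, followed by one line search per point, then has relative error $\order\big(\sqrt{(\ln 2d+\kl/d)/M}\big)$ in probability. When $\kl\sim d$, of order $\ln d$ live points suffice, whereas any estimator that uses only the run's likelihood values needs of order $d/\ln d$ in the worst case. Second, for any positive bounded likelihood, adding one suitably tuned dummy parameter makes the number of draws linear in $\ln(L_\text{max}/Z)$, up to logarithms. This softens the constraint that must be sampled. In both cases a single run provides a consistent error estimate.
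\end{abstract}

\maketitle

\section{Introduction}

Bayesian model comparison requires the evidence
\begin{equation}
Z=\int L(\Theta)\,\pi(\diff\Theta)
\end{equation}
for a likelihood $L$ and prior $\pi$. Nested sampling (NS; \cite{skilling,ashton}) computes it by repeatedly replacing the worst of $M$ live points with a draw from the prior constrained to higher likelihood. The likelihoods $L_k$ of the discarded points are known. The prior volumes $X_k$ that they enclose are not, but the compression factors $t_k=X_k/X_{k-1}$ are independent with density $Mt^{M-1}$. It is customary to replace them by typical values or by simulated ones. Skilling~\cite{skilling} estimated the resulting error as
\begin{equation}\label{eq:skilling}
\Delta\ln Z\approx\sqrt{\kl/M},
\end{equation}
where $\kl$ is the Kullback-Leibler (KL) divergence of the posterior from the prior. Keeton~\cite{keeton} obtained another formula from moments. Fowlie et al.~\cite{fowlie} showed that both are governed by the posterior mean of $-\ln X$, and that they approximate the scatter between repeated runs.

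\Cref{eq:skilling} limits NS in high dimensions. A run takes about $M\kl$ iterations, so a relative accuracy $\delta$ costs about $\kl^2/\delta^2$ draws, and $\kl$ typically grows in proportion to the dimension $d$~\cite{chopin}. Unbiased weights~\cite{walter} and dynamic allocation of live points~\cite{dynamic} leave this scaling in place when the posterior of $\ln X$ has one narrow peak.

Here we show that the scaling is not intrinsic to an NS run. Suppose that the prior is flat, and that the new point at iteration $k$ lies at distance $r$ from the likelihood maximum, on a ray that meets the current contour at distance $r^\star$. We propose to use
\begin{equation}
\hat t_k=(r/r^\star)^{d/M}
\end{equation}
as the compression factor. These numbers have exactly the distribution of Skilling's simulated factors. Unlike simulated factors, however, their product follows the true volume. In \cref{sec:measured} we define them for any prior and any division of the parameter space into fibres, and prove an exact formula for their error. In \cref{sec:evidence} we propagate that error to the evidence. Our main result, in \cref{sec:rays}, is that $\kl$ in \cref{eq:skilling} may be replaced by a multiple of $\ln 2d+\kl/d$ for well-conditioned problems with star-shaped contours about a known maximum. In \cref{sec:dummy} we treat arbitrary positive bounded likelihoods by adding a parameter. We obtain error bars in \cref{sec:coverage}, and give examples and a lower bound in \cref{sec:examples}. As in refs.~\cite{keeton,fowlie}, all draws from the constrained prior are assumed exact.

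Several earlier ideas are related. Importance NS~\cite{feroz} and phantom-point methods~\cite{albert1,albert2} recycle points that the sampler would discard, with gains demonstrated numerically. Integration along rays is the basis of directional simulation~\cite{bjerager}. Closest in spirit, Rotskoff and Vanden-Eijnden~\cite{rotskoff} replace NS by an estimator that reads volumes from dissipative trajectories; its variance vanishes for a single well in the limit of small friction. Auxiliary energy reservoirs and the resulting soft constraints were used to ease sampling in refs.~\cite{habeck,baldock,yallup}. Lastly, the passage from quadratic to nearly linear cost is known for annealing with exact tempered samples~\cite{svv,huber,kolmogorov}. From that literature, particularly Kolmogorov~\cite{kolmogorov}, we borrow the device of summing convexity defects over the gaps of a Poisson process. We know of no earlier version of the identity in \cref{thm:identity} or of the bounds for NS that follow from it.

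\section{Measured compression factors}\label{sec:measured}

We assume $L>0$ and $Z<\infty$, and work with the energy $E=-\ln L$. For an energy level $h$, let
\begin{equation}
X(h)=\pi(E<h),\qquad y(h)=-\ln X(h).
\end{equation}
Choose a measurable label $u(\Theta)$, such as the direction of $\Theta$ from some centre. We call the sets of constant $u$ \emph{fibres}. Let $m$ be the prior distribution of $u$, and define the volume within a fibre by
\begin{equation}
X_u(h)=\pi(E<h\given u).
\end{equation}
We assume that $X_u$ is continuous for almost every $u$, so that fibres contain no plateaus. Then $X$ is continuous too. Under the prior constrained to $E<h$, the label has distribution
\begin{equation}
m_h(\diff u)=\frac{X_u(h)}{X(h)}\,m(\diff u).
\end{equation}
For levels $a\le b$ with $X(a)>0$, the KL divergence of $m_a$ from $m_b$ is
\begin{equation}\label{eq:D}
D(a,b)=y(a)-y(b)-\int\ln\frac{X_u(b)}{X_u(a)}\,m_a(\diff u)\;\le\;y(a)-y(b).
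\end{equation}

Number the points $\Theta_1,\Theta_2,\dots$ in the order in which NS draws them, and let $E_i$ and $u_i$ be their energies and labels. Point $i$ is drawn subject to $E<b_i$, where $b_i=\infty$ for $i\le M$ and $b_{M+k}=-\ln L_k$. Its true and measured volume fractions are
\begin{equation}
U_i=\frac{X(E_i)}{X(b_i)},\qquad \hat U_i=\frac{X_{u_i}(E_i)}{X_{u_i}(b_i)}.
\end{equation}
The second involves only the fibre through $\Theta_i$. After $N$ iterations our estimators are
\begin{equation}\label{eq:estimator}
\boxed{\ln\hat X_k=1+\frac1M\sum_{i=1}^{M+k}\ln\hat U_i,\qquad
\hat Z_N=\sum_{k=1}^N(L_k-L_{k-1})\hat X_{k-1}}
\end{equation}
with $L_0=0$. The added $1$ compensates for the live points lying, on average, one unit of $\ln X$ inside the contour.

We use the standard decomposition of a run into $M$ independent \emph{threads}, each consisting of an initial point and its successive replacements~\cite{guyader,walter,higson}. A thread makes \emph{steps} $(a,b]$, where $b$ is the constraint and $a$ is the energy of the point drawn. The values of $y$ that it visits form a Poisson process of unit rate. For a fixed level $h$ with $X(h)>0$, exactly one step \emph{covers} $h$, meaning that $a<h\le b$. For this step
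\begin{equation}\label{eq:cover}
\zeta=y(h)-y(b)\quad\text{and}\quad\zeta'=y(a)-y(h)
\end{equation}
are independent, $\zeta'$ is a unit exponential, and $\zeta$ is distributed as the minimum of a unit exponential and $y(h)$.

Plain angle brackets denote averages over runs. Define
\begin{equation}
S(h)=\frac1M\sum_{i:\,b_i\ge h}\ln\frac{\hat U_i}{U_i},\qquad
V(h)=2\,\Big\langle\sum_{(a,b]:\,b\ge h}D(a,b)\Big\rangle,
\end{equation}
where the second sum is over the steps of one thread. Thus $S(h)$ is the measurement error accumulated on the way to level $h$.

\begin{theorem}\label{thm:identity}
The $\hat U_i$ are independent and uniform on $(0,1)$. In particular, the factors $\hat t_k=\hat X_k/\hat X_{k-1}$ are independent with density $Mt^{M-1}$. For every $M\ge1$ and every $h$ with $X(h)>0$,
\begin{equation}\label{eq:identity}
\boxed{\langle S(h)\rangle=0,\qquad\langle S(h)^2\rangle=\frac{V(h)}{M}}
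\end{equation}
and $\langle\sup_{h'\ge h}S(h')^2\rangle\le4V(h)/M$.
\end{theorem}

\begin{proof}
Condition on the points before $\Theta_i$ and drop the index $i$. Given $u$, the energy has the continuous distribution function $X_u(\cdot)/X_u(b)$, so $\hat U$ is uniform. This proves the first claim. Since $U$ is also uniform, $\ln U$ and $\ln\hat U$ both have mean $-1$ and second moment $2$.

For the cross term, write $-\ln U=\int_{E<a<b}\diff X(a)/X(a)$. Conditional on $E<a$, the label follows $m_a$ and $X_u(E)/X_u(a)$ is uniform. By \cref{eq:D},
\begin{equation}
\langle-\ln\hat U\given E<a\rangle=1+y(a)-y(b)-D(a,b).
\end{equation}
The event $E<a$ has probability $X(a)/X(b)$, and so
\begin{equation}
\langle\ln U\ln\hat U\rangle=\int_{a<b}\big[1+y(a)-y(b)-D(a,b)\big]\frac{\diff X(a)}{X(b)}=2-\langle D(E,b)\rangle.
\end{equation}
Hence $\ln(\hat U/U)$ has conditional mean zero and conditional variance $2\langle D(E,b)\rangle\le2$.

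The partial sums of $\ln(\hat U_i/U_i)$ therefore form a martingale. The $b_i$ are non-increasing and each is determined by earlier points, so the number of $i$ with $b_i\ge h$ is a stopping time. Its mean, $M(1+y(h))$, is finite. Adding the conditional variances up to this time gives \cref{eq:identity}, and Doob's inequality gives the last claim.
\end{proof}

\Cref{eq:identity} refines Skilling's formula. The KL divergence between successive constrained priors is $y(a)-y(b)$, and summing it along a thread gives the total compression behind \cref{eq:skilling}. In $V$ we pay only for the part of that divergence that is carried by the label. Compression within fibres is free.

We shall bound $V$ by separating a window $h<h^\star$. By \cref{eq:D,eq:cover}, steps with $b\ge h^\star$ contribute at most $y(h^\star)+1$ to the mean sum, and the step covering $h$ contributes at most $2$. Thus
\begin{equation}\label{eq:window}
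V(h)\le2y(h^\star)+6+2\,\Big\langle\sum_{h\le a<b<h^\star}D(a,b)\Big\rangle.
\end{equation}
For $h\ge h^\star$ this holds with an empty sum.

\section{Errors in the evidence}\label{sec:evidence}

The evidence is spread over energy levels according to the probability measure
\begin{equation}
\nu(\diff h)=\frac{X(h)e^{-h}}{Z}\diff h.
\end{equation}
This is the distribution of the energy of a posterior draw plus an independent unit exponential. For integers $j\ge1$, define $h_j$ by $\nu(h<h_j)=e^{-j}$, and let
\begin{equation}
W=\sup_{j\ge1}\frac{V(h_j)}{j}.
\end{equation}
Roughly, $W$ is the value of $V$ at the posterior bulk. A run of $N$ iterations estimates the truncated evidence $Z_N=\int\min(L,L_N)\diff\pi$. For bounded likelihoods we also define $A=\ln(L_\text{max}/Z)$.

\begin{theorem}\label{thm:evidence}
For every $M\ge1$ and $0<\delta\le1$,
\begin{equation}\label{eq:truncated}
\Pr\Big(\sup_N|\hat Z_N-Z_N|>\delta Z\Big)\le\frac{420\,(1+W)}{M\delta^2}.
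\end{equation}
If $L$ is bounded and $N_0=\lceil2M(A+\ln(3/\delta))\rceil$, then
\begin{equation}\label{eq:evidence}
\boxed{\Pr\Big(\sup_{N\ge N_0}\big|\hat Z_N/Z-1\big|>\delta\Big)\le\frac{10^3\,(1+W)}{M\delta^2}.}
\end{equation}
\end{theorem}

\begin{proof}
We may assume $W<\infty$. Let $k(h)$ be the number of iterations with $-\ln L_k\ge h$, and let $\Delta(h)=\ln\hat X_{k(h)}-\ln X(h)$. From the definitions,
\begin{equation}\label{eq:difference}
\frac{\hat Z_N-Z_N}{Z}=\int_{h>-\ln L_N}\big(e^{\Delta(h)}-1\big)\,\nu(\diff h).
\end{equation}
Along each thread the $\ln U_i$ with $b_i\ge h$ add up to $-y(h)-\zeta'$. Therefore
\begin{equation}\label{eq:Delta}
\Delta(h)=S(h)+1-\overline{\zeta'},\qquad\langle\Delta(h)\rangle=0,\qquad
\langle\Delta(h)^2\rangle\le\frac{\big(1+\sqrt{V(h)}\big)^2}{M},
\end{equation}
where the bar averages over the $M$ threads.

Let $J(h)$ be the least $j\ge1$ with $h\ge h_j$. Then $\nu(J=j)\le e^{1-j}$ and $V(h)\le WJ(h)$. Put $\Xi=\sup_h|S(h)|/J(h)$. Applying \cref{thm:identity} to each block $2^n\le J<2^{n+1}$,
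\begin{equation}
\langle\Xi^2\rangle\le\sum_{n\ge0}\frac{4W2^{n+1}}{4^nM}=\frac{16W}{M},
\end{equation}
so $\Pr(\Xi>1/4)\le256W/M$. When $\Xi\le1/4$ we have $\Delta\le1+J/4$, and hence
\begin{equation}\label{eq:Omega}
\int(e^\Delta-1)^2\diff\nu\le\Omega,\qquad\int|e^\Delta-1-\Delta|\diff\nu\le\Omega,\qquad
\text{where }\Omega=\int\Delta^2e^{2+J/2}\diff\nu.
\end{equation}
By \cref{eq:Delta},
\begin{equation}\label{eq:Omega_mean}
\langle\Omega\rangle\le\frac{2e^3(1+W)}{M}\sum_{j\ge1}je^{-j/2}\le\frac{160(1+W)}{M}.
\end{equation}
When $\Xi\le1/4$, the magnitude of \cref{eq:difference} is at most $\sqrt\Omega$ for all $N$. Markov's inequality now gives \cref{eq:truncated}.

If $L$ is bounded, $0\le Z-Z_N\le L_\text{max}X_{N_0}$ for $N\ge N_0$. Now $-M\ln X_{N_0}$ is a sum of $N_0$ independent unit exponentials. It exceeds $N_0/2$ except with probability at most $4/N_0\le2/M$, and in that case $Z-Z_N\le\delta Z/3$. Using \cref{eq:truncated} with $2\delta/3$ proves \cref{eq:evidence}.
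\end{proof}

Thus $1+W$ takes the place of $\kl$ in \cref{eq:skilling}. The numerical constants are crude; the asymptotic error in \cref{sec:coverage} has a constant close to one. For bounded $L$, $\nu(h<h_j)\le e^AX(h_j)$, so that
\begin{equation}\label{eq:depth}
y(h_j)\le A+j.
\end{equation}
As $V\le2(1+y)$ by \cref{eq:D}, even the worst choice of fibres gives $W\le2A+4$. We now show that natural choices do far better.

\section{Compression along rays}\label{sec:rays}

Let $\Theta\in\mathbb R^d$, and suppose that $L$ is continuous with a unique and known maximum. Put the origin there and normalize $L(0)=1$. We take the fibres to be rays, $\Theta=ru$ with $|u|=1$, and denote radial derivatives of $E$ by primes.

Fix $\kappa\ge1$. We assume that the prior has a density $e^{-P}$, with $P$ twice continuously differentiable, and that
\begin{equation}\label{eq:prior}
I\preceq\nabla^2P\preceq\kappa I,\qquad|\nabla P(0)|^2\le\kappa d.
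\end{equation}
After a linear change of variables, this includes any Gaussian prior whose mean is within $\sqrt{\kappa d}$ standard deviations of the likelihood maximum. A typical prior draw lies $\sqrt d$ standard deviations from the mean.

We consider two conditions on the likelihood. We call it \emph{well conditioned} if $E$ is twice continuously differentiable and, for some $\mu>0$,
\begin{equation}\label{eq:conditioned}
\Theta\cdot\nabla E\ge\mu|\Theta|^2,\qquad\nabla^2E\preceq\kappa\mu I.
\end{equation}
This holds for all log-concave likelihoods with $\mu I\preceq\nabla^2E\preceq\kappa\mu I$, but does not require convex contours. The scale $\mu$ is arbitrary. We call the likelihood \emph{radially regular} if $E$ is twice continuously differentiable along each ray for $r>0$, with
\begin{equation}\label{eq:radial}
E\le\kappa\,rE',\qquad rE''\le\kappa E'.
\end{equation}
This weaker condition is invariant under linear maps. Every nondegenerate Gaussian likelihood satisfies it with $\kappa=1$, whatever its condition number.

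\begin{theorem}\label{thm:rays}
Assume \cref{eq:prior}. There is a constant $C_\kappa$, depending only and at most polynomially on $\kappa$, such that the following hold.
\begin{enumerate}
\item[(i)] If the likelihood is well conditioned, then
\begin{equation}\label{eq:main}
\boxed{1+W\le C_\kappa\Big(\ln 2d+\frac{\kl}{d}\Big).}
\end{equation}
\item[(ii)] If it is radially regular, then $1+W\le C_\kappa\sqrt d\,\ln(2+\emed)$, where $\emed$ is the prior median of $E$.
\end{enumerate}
In both cases $A\le\kl+2\kappa^2d$.
\end{theorem}

The proof is in \cref{app:V,app:rays}, and the idea is as follows. In the variable $\lambda=\ln h$, the logarithm of a mixture satisfies
\begin{equation}
\partial_\lambda^2\ln X=\text{mean of }\partial_\lambda^2\ln X_u\;+\;\text{variance of }\partial_\lambda\ln X_u,
\end{equation}
both taken over $u\sim m_h$. The first term is at least $-\order(d)$. If the rays compressed at very different rates for long, the slope of $\ln X$ would change by more than it can. The rays must therefore agree on average over the run, and that is what keeps $V$ small.

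To see the gain, fix $\kappa$ and let $\kl$ be of order $d$. By \cref{eq:evidence,eq:main}, a fixed relative accuracy requires $\order(\ln 2d)$ live points and $\order(d\ln 2d)$ draws. \Cref{eq:skilling} calls for of order $d$ live points and $d^2$ draws.

The run itself is unchanged. Afterwards we find the radius $r_i^\star$ at which $E(r_i^\star u_i)=b_i$, with $r_i^\star=\infty$ for the initial points, and compute
\begin{equation}
\hat U_i=\frac{\int_0^{|\Theta_i|}r^{d-1}e^{-P(ru_i)}\diff r}{\int_0^{r_i^\star}r^{d-1}e^{-P(ru_i)}\diff r}.
\end{equation}
The integrals need no likelihood calls. By \cref{eq:radial}, $0\le\ln(r_i^\star/|\Theta_i|)\le\kappa\ln(b_i/E_i)$, and by \cref{eq:ell} below, $\ln\hat U_i$ is $2\kappa d$-Lipschitz in $\ln r_i^\star$. Bisection therefore finds $\ln\hat U_i$ to within $\tau$ in at most $\lceil\log_2(1+2\kappa^2d\,\tau^{-1}\ln(b_i/E_i))\rceil$ likelihood calls. Choosing $\tau=\delta M/(M+N)$ changes $\ln\hat Z_N$ by at most $\delta$.

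\section{Compression along a dummy parameter}\label{sec:dummy}

If the likelihood has no useful geometry, we may supply our own fibres. Let the prior be arbitrary and let $L$ be any positive bounded likelihood, normalized to $L_\text{max}=1$. It may be multimodal or discontinuous, and may have plateaus. Add an independent parameter $\xi\sim\mathcal U(0,1)$ and run NS on
\begin{equation}\label{eq:dummy}
\tilde L(\Theta,\xi)=L(\Theta)\exp\big(-T\xi^{1/p}\big).
\end{equation}
The new evidence is $Z\,Z_\xi$, where $Z_\xi=\int_0^1\exp(-T\xi^{1/p})\diff\xi$ is known. We take $u=\Theta$. Writing $E=-\ln L$ for the original energy,
\begin{equation}\label{eq:dummy_volume}
X_u(h)=\min\Big\{1,\Big(\frac{(h-E(\Theta))_+}{T}\Big)^p\Big\},\qquad\hat U_i=\frac{\xi_i}{X_{u_i}(b_i)}.
\end{equation}
The measurement is in closed form and needs no further likelihood calls.

\begin{theorem}\label{thm:dummy}
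Let $A$ and the prior median $\emed$ refer to the original problem. If $p\ge2$ and $T\ge2p\max(1,\emed)$, the extended problem has
\begin{equation}
\boxed{W\le25+\frac{16A}{p}}
\end{equation}
and its value of $A$ is at most $A+1+p\ln(eT/p)$.
\end{theorem}

We prove this in \cref{app:dummy}. Suppose that $p$ is chosen within a constant factor of $2+A$, and $\ln(T/p)$ within a constant factor of $\ln(2+\emed)$. By \cref{eq:evidence}, $M=\order(1/\delta^2)$ live points then give relative accuracy $\delta$ with probability $0.9$, whatever the likelihood. The number of draws is
\begin{equation}
\order\left(\frac{(1+A)\ln(2+\emed)+\ln(1/\delta)}{\delta^2}\right).
\end{equation}
Apart from the $\ln(1/\delta)$ term, this matches the $\order(A\ln n/\delta^2)$ tempered samples that Kolmogorov~\cite{kolmogorov} uses for energies in $\{0\}\cup[1,n]$.

Unlike \cref{thm:rays}, this result changes the sampling problem. For $h\le T$ the constrained distribution of $\Theta$ is proportional to $(h-E)_+^p\,\pi$. This family runs from the hard constraint at $p\to0$ to tempering at $p\to\infty$, and large $p$ can reintroduce the difficulties of tempering at phase transitions~\cite{yallup}. \Cref{thm:dummy} quantifies what each intermediate $p$ buys.

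\section{Frequentist coverage}\label{sec:coverage}

Simulating the compression factors no longer describes our error, but the threads do. They were used for NS error estimates in ref.~\cite{higson}. Let $G_i=1$ for $i\le M$ and $G_{M+k}=1-\hat Z_k/\hat Z_N$ for $k\le N$. For thread $n$ put
\begin{equation}
Y_n=\sum_{i\,\in\,\text{thread }n}G_i\ln\hat U_i,
\end{equation}
and let $\hat\sigma^2$ be the sample variance of $Y_1,\dots,Y_M$.

\begin{theorem}\label{thm:coverage}
Fix a problem with $W<\infty$. Let $M\to\infty$, and let $N$, possibly random, be such that $Z_N\to Z$ in probability. Then there is a $\sigma\le1+1.3\sqrt W$ such that
\begin{equation}
\sqrt M\,\ln(\hat Z_N/Z_N)\to\mathcal N(0,\sigma^2)\ \text{in distribution},\qquad\hat\sigma\to\sigma\ \text{in probability}.
\end{equation}
\end{theorem}

\begin{proof}
The error $\Delta$ is the average of $M$ independent, identically distributed processes of mean zero,
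\begin{equation}
\Delta_n(h)=1+y(h)+\sum_{i\,\in\,\text{thread }n,\ b_i\ge h}\ln\hat U_i.
\end{equation}
Let $\sigma^2$ be the variance of $\int\Delta_1\diff\nu$. By \cref{eq:Delta} and Minkowski's inequality, $\sigma\le1+\sqrt W\int\sqrt J\diff\nu\le1+1.3\sqrt W$, since $\int J\diff\nu=e/(e-1)$.

With probability tending to one \cref{eq:Omega} holds, and $\Omega=\order(1/M)$ in probability by \cref{eq:Omega_mean}. The levels omitted from \cref{eq:difference} have $\nu$-measure $1-Z_N/Z$. Hence $(\hat Z_N-Z_N)/Z$ differs from $\int\Delta\diff\nu$ by at most $\Omega+\sqrt{(1-Z_N/Z)\Omega}$, which is $o(M^{-1/2})$ in probability. The central limit theorem gives the first claim.

Next, let $\hat\nu$ be the probability measure with density $q=(Z/\hat Z_N)e^{\Delta}$ relative to $\nu$ for $h>-\ln L_N$, and $q=0$ elsewhere. Then $Y_n=\int\Delta_n\diff\hat\nu$ up to a term common to all threads. By Cauchy-Schwarz,
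\begin{equation}
\frac1M\sum_n\Big(\int\Delta_n\diff\hat\nu-\int\Delta_n\diff\nu\Big)^2\le\int(q-1)^2\diff\nu\;\cdot\;\frac1M\sum_n\int\Delta_n^2\diff\nu.
\end{equation}
The first factor tends to zero in probability by \cref{eq:Omega}, and the second has bounded mean by \cref{eq:Delta}. Thus $\hat\sigma^2$ has the same limit as the sample variance of the $\int\Delta_n\diff\nu$, namely $\sigma^2$.
\end{proof}

If $\sigma>0$, the error bar $\hat\sigma/\sqrt M$ therefore has asymptotically correct coverage for $\ln Z_N$. The same holds for $\ln Z$ whenever $Z-Z_N=o(M^{-1/2})$ in probability, for example when $L$ is bounded and $N\ge2M\ln M$.

\section{Examples and a lower bound}\label{sec:examples}

If the prior and likelihood are both spherically symmetric about the origin, and there are no plateaus, the direction is uniform at every level. Rays then give $W=0$ whatever the value of $\kl$. This includes symmetric versions of the heavy-tailed problems in ref.~\cite{fowlie}, for which Keeton's error grows without bound as the run continues. Our bound in \cref{eq:truncated} is uniform in $N$. This case is degenerate, as the radius reveals $X$ exactly; \cref{thm:rays} shows that no symmetry is needed.

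\Cref{thm:rays} also permits phase transitions. For a convex combination of likelihoods with a common maximum, $\nabla E$ is a weighted average of the components' gradients, and $\nabla^2E$ is the corresponding average of their Hessians minus a covariance matrix. \Cref{eq:conditioned} is thus preserved by mixing. It holds for any mixture of concentric Gaussians whose precision matrices have eigenvalues in $[\mu,\kappa\mu]$. This includes spike-and-slab problems in which the posterior of $-\ln X$ has modes a distance of order $d$ apart.

Finally, no reweighting of the usual NS output can achieve \cref{eq:main}.

\begin{proposition}\label{prop:lower}
Let the prior be $\mathcal N(0,I)$ on $\mathbb R^d$ and let $E=\Lambda|\Theta|^2/2$. Consider any estimator of $\ln Z$ that depends only on $d$ and on the likelihood values in the $M$ threads, however long the run. For some $\Lambda\in[1,e]$, its error is at least
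\begin{equation}
c_0\sqrt{\frac{d}{M\ln 2d}}
\end{equation}
with probability at least $1/4$, where $c_0>0$ is an absolute constant.
\end{proposition}

The proof is in \cref{app:lower}. These problems satisfy \cref{eq:prior,eq:conditioned} with $\kappa=1$ and have $\kl=\order(d)$. On that class, likelihood values alone require of order $d/\ln d$ live points, whereas measured compression factors need at most of order $\ln d$.

\section{Summary}

The error $\sqrt{\kl/M}$ arises from estimating the compression factors without looking at where the live points fall. Measuring them along fibres leaves their distribution unchanged, and the variance of the measurement is exactly a sum of KL divergences between distributions of the fibre label. For well-conditioned problems with star-shaped contours about a known maximum, one line search per point replaces $\kl$ by a multiple of $\ln 2d+\kl/d$ on the same run. For arbitrary positive bounded likelihoods, one dummy parameter brings the number of NS draws down to that of annealing, up to a logarithmic term, at the price of a softer constraint.

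All our results assume exact constrained sampling and count draws, not the cost of producing them. We have not optimized the dependence on $\kappa$, shown that the rates in \cref{thm:rays} are sharp, or tested the estimators numerically.

\appendix

\section{Bounds on $V$}\label{app:V}

In this appendix $E>0$ almost surely, and all levels, including the ends of steps, are expressed in the variable $\lambda=\ln h$. Let $\lambda_0$ satisfy $y(\lambda_0)=\ln2$, and let $\rho\ge0$ be the right derivative of $\ln X$ with respect to $\lambda$.

\begin{lemma}\label{lem:V}
Let $B\ge2$, and suppose that $\ln X_u+B\lambda^2/2$ is finite and convex on $\mathbb R$ for almost every $u$. Then
\begin{equation}\label{eq:V1}
V(\lambda)\le8+3\sqrt B\,\big(1+(\lambda_0-\lambda)_+\big).
\end{equation}
If also $\rho\ge g(y)\equiv c\sqrt{B\min(y,B)}$ at all levels $\lambda\le\lambda_0$, where $0<c\le1$, then
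\begin{equation}\label{eq:V2}
V(\lambda)\le\frac{1}{c^2}\Big(19+6\ln B+\frac{6y(\lambda)}{B}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Mixtures of log-convex functions are log-convex, so $F=\ln X+B\lambda^2/2$ is convex, with right derivative $F'=\rho+B\lambda$. For $t\ge0$ this gives $0\ge\ln X(\lambda+t)\ge-y+\rho t-Bt^2/2$. Taking $t=\rho/B$,
\begin{equation}\label{eq:rho_upper}
\rho^2\le2By.
\end{equation}
Let $\rho_u$ be the right derivative of $\ln X_u$. The difference quotients of the convex functions $X_ue^{B\lambda^2/2}$ are monotone, so we may differentiate under the integral to get $\rho(a)=\int\rho_u(a)\,m_a(\diff u)$. By convexity,
\begin{equation}
\ln\frac{X_u(b)}{X_u(a)}\ge\rho_u(a)(b-a)-\frac B2(b-a)^2.
\end{equation}
Inserting this in \cref{eq:D},
\begin{equation}\label{eq:bregman}
D(a,b)\le F(b)-F(a)-F'(a)(b-a)=\int_{(a,b]}(b-x)\diff F'(x).
\end{equation}
By \cref{eq:window}, $V(\lambda)\le8+2\langle\sum D\rangle$, where from now on sums run over the steps with $\lambda\le a<b<\lambda_0$. We may assume $t\equiv\lambda_0-\lambda>0$.

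For \cref{eq:V1}, take the geometric mean of the bounds in \cref{eq:D,eq:bregman},
\begin{equation}
D(a,b)\le\sqrt{(y(a)-y(b))(b-a)}\,\sqrt{F'(b)-F'(a)}.
\end{equation}
The step covering any fixed $x$ has $\langle y(a)-y(b)\rangle\le2$ by \cref{eq:cover}. Integrating over $x$ gives $\langle\sum(y(a)-y(b))(b-a)\rangle\le2t$. By \cref{eq:rho_upper}, $\sum(F'(b)-F'(a))\le Bt+\rho(\lambda_0)\le B(t+1)$. Cauchy-Schwarz then gives $\langle\sum D\rangle\le\sqrt{2B}\,(t+1)$, as required.

For \cref{eq:V2}, consider the step covering $x$, and suppose that $b<\lambda_0$. Then $y(b)\ge\ln2$ and $\rho\ge g(y(b))$ on $[x,b]$. With $\zeta=y(x)-y(b)$,
\begin{equation}
b-x\le\frac{\zeta}{g(y(b))}\le\frac{\zeta\sqrt{1+\zeta/\ln2}}{g(y(x))}\le\frac{\zeta(1+\zeta)}{g(y(x))}.
\end{equation}
The mean of the last expression is at most $K(x)\equiv3/g(y(x))$. As $\diff F'$ is a positive measure, \cref{eq:bregman} gives
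\begin{equation}
\Big\langle\sum D\Big\rangle\le\int_{(\lambda,\lambda_0]}K\diff F'=\int_{(\lambda,\lambda_0]}K\diff\rho+B\int_\lambda^{\lambda_0}K\diff x.
\end{equation}
The function $K$ is continuous and non-decreasing, and $\rho\ge0$. Integrating by parts and using \cref{eq:rho_upper}, the first term is at most $K(\lambda_0)\rho(\lambda_0)\le3\sqrt2/c$. In the second, $\diff x\le|\diff y|/g(y)$, so it is at most
\begin{equation}
\frac{3}{c^2}\int_{\ln2}^{y(\lambda)}\frac{\diff y}{\min(y,B)}\le\frac{3}{c^2}\Big(\ln\frac{B}{\ln2}+\frac{y(\lambda)}{B}\Big).
\end{equation}
Collecting terms proves \cref{eq:V2}.
\end{proof}

\section{Bounds along rays}\label{app:rays}

Here we prove \cref{thm:rays}. First note that \cref{eq:conditioned} and $\nabla E(0)=0$ imply
\begin{equation}\label{eq:quadratic}
\mu r\le E'\le\kappa\mu r,\qquad\tfrac12\mu r^2\le E\le\tfrac12\kappa\mu r^2,\qquad E''\le\kappa\mu,
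\end{equation}
and hence \cref{eq:radial}. We assume only \cref{eq:prior,eq:radial} until \cref{app:rate}.

\subsection{Curvature of the volume in a ray}

Fix $u$, and let $s=\ln r$ and $f(s)=d\cdot s-P(e^su)$. Up to a constant, the logarithm of the prior mass of the ray inside radius $e^s$ is
\begin{equation}
\ell(s)=\ln\int_0^\infty e^{f(s-v)}\diff v.
\end{equation}
Let $[\cdot]$ denote the prior average over this part of the ray, and let subscripts denote derivatives. Then $\ell_s=[f_s]\ge0$, and $\ell_{ss}=[f_{ss}]+[f_s^2]-[f_s]^2\ge[f_{ss}]$. Here $f_s=d-rP'$ and $f_{ss}=f_s-d-r^2P''$. By \cref{eq:prior},
\begin{equation}\label{eq:rP}
\tfrac12(r^2-\kappa d)\le r^2-r\sqrt{\kappa d}\le rP'\le\kappa r^2+r\sqrt{\kappa d}.
\end{equation}
Thus $0\le\ell_s\le d+\kappa d/2-[r^2]/2$. This gives $[r^2]\le3\kappa d$, and therefore
\begin{equation}\label{eq:ell}
0\le\ell_s\le2\kappa d,\qquad\ell_{ss}\ge-d-\kappa[r^2]\ge-4\kappa^2d.
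\end{equation}

Now let $\lambda(s)=\ln E(e^su)$. By \cref{eq:radial}, $\lambda_s=rE'/E\ge1/\kappa$ and
\begin{equation}
\lambda_{ss}=\frac{rE'+r^2E''}{E}-\lambda_s^2\le(1+\kappa)\lambda_s.
\end{equation}
So $\lambda(s)$ is an increasing bijection of $\mathbb R$, and $X_u$ is continuous. The inverse satisfies $0<s_\lambda\le\kappa$ and $s_{\lambda\lambda}=-\lambda_{ss}/\lambda_s^3\ge-2\kappa^3$. Hence
\begin{equation}
\partial_\lambda^2\ln X_u=\ell_{ss}s_\lambda^2+\ell_ss_{\lambda\lambda}\ge-8\kappa^4d,
\end{equation}
and \cref{lem:V} applies with $B=8\kappa^4d$ and $\lambda_0=\ln\emed$.

As $\nu$ is the distribution of a non-negative variable plus a unit exponential, $\nu(h<t)\le t$. So $\ln h_j\ge-j$, and \cref{eq:V1} gives
\begin{equation}
V(h_j)\le8+3\sqrt B\,\big(1+j+(\ln\emed)_+\big).
\end{equation}
This proves part (ii).

To bound $A$, note that $A=\kl+\langle E\rangle_\text{post}$, where the average is over the posterior. Integrating the derivative of $r^de^{-P-E}$ along each ray gives $\langle rE'\rangle_\text{post}=d-\langle rP'\rangle_\text{post}$. By \cref{eq:rP} this is at most $2\kappa d$. \Cref{eq:radial} then yields $A\le\kl+2\kappa^2d$.

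\subsection{Rate of compression}\label{app:rate}

Now assume \cref{eq:conditioned}. We claim that, whenever $y\ge\ln2$,
\begin{equation}\label{eq:rho_lower}
\rho\ge\frac{\sqrt{d\min(y,d)}}{9\kappa}.
\end{equation}
Let $\omega=\sqrt{2h/\mu}$ and $\omega_0=\frac13\sqrt{d/\kappa}$.

Suppose first that $\omega\le\omega_0$. By \cref{eq:quadratic}, the contour lies within radius $\omega_0$. There \cref{eq:rP} gives $rP'\le4d/9$, so $\ell_s\ge d/2$. Also $s_\lambda=E/(rE')\ge1/(2\kappa)$. Hence $\rho_u\ge d/(4\kappa)$ for every $u$, and the same holds for the average $\rho$.

For $\omega>\omega_0$ we use the isoperimetric inequality of Bakry and Ledoux~\cite{bakry}. It states that if $\nabla^2P\succeq I$, then any Borel set $\mathcal S$ and its $t$-neighbourhood $\mathcal S_t$ satisfy
\begin{equation}
\Phi^{-1}(\pi(\mathcal S_t))\ge\Phi^{-1}(\pi(\mathcal S))+t,
\end{equation}
where $\Phi$ is the standard normal distribution function. From
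\begin{equation}
0\le E\Big(\Theta-\frac{\nabla E}{\kappa\mu}\Big)\le E(\Theta)-\frac{|\nabla E|^2}{2\kappa\mu}
\end{equation}
we see that $\sqrt{2E/\mu}$ is $\sqrt\kappa$-Lipschitz. So $z=\Phi^{-1}(X)$ increases with $\omega$ at rate at least $1/\sqrt\kappa$. Since $\partial_\lambda\omega=\omega/2$, we get $\rho\ge\omega v/(2\sqrt\kappa)$, where $v=\Phi'(z)/\Phi(z)$. For $y\ge\ln2$ we have $z\le0$ and $v\ge\max(|z|,\sqrt{2/\pi})$. Using $\ln t\le t/e$,
\begin{equation}
y=\frac{z^2}{2}+\ln\big(\sqrt{2\pi}\,v\big)\le\Big(\frac12+\frac\pi e\Big)v^2\le2v^2.
\end{equation}
Thus $\rho\ge\sqrt{d\,y}/(6\sqrt2\,\kappa)$, which completes the proof of \cref{eq:rho_lower}.

Since $\sqrt{B\min(y,B)}\le(B/d)\sqrt{d\min(y,d)}$, \cref{eq:V2} applies with $c=1/(72\kappa^5)$. By \cref{eq:depth},
\begin{equation}
V(h_j)\le(72\kappa^5)^2\Big(19+6\ln(8\kappa^4d)+\frac{6(\kl+2\kappa^2d+j)}{8\kappa^4d}\Big).
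\end{equation}
Dividing by $j$ proves part (i).

\section{Bounds for the dummy parameter}\label{app:dummy}

Here we prove \cref{thm:dummy}. The symbols $E$, $A$ and $Z$ refer to the original problem, and $X$, $y$, $\nu$ and $V$ to the extended one. Define
\begin{equation}
R_u(h)=\frac{(h-E)_+}{T},\qquad R(h)=\Big(\int R_u(h)^p\diff\pi\Big)^{1/p}.
\end{equation}
Since $E\ge0$, \cref{eq:dummy_volume} gives $X_u=R_u^p$ and $X=R^p$ for $h\le T$. By Minkowski's inequality, $R$ is convex and $1/T$-Lipschitz, with $R(0)=0$. Where $R>0$ it is continuously differentiable, and
\begin{equation}\label{eq:slope}
R(h)/h\le R'(h)\le1/T.
\end{equation}
Also $X(T)\ge\frac12(1-\emed/T)^p\ge\frac14$.

\subsection{A single step}

Let $a<b\le T$ with $R(a)>0$. For labels with $R_u(a)>0$ put
\begin{equation}
z=\frac{R_u(b)/R(b)}{R_u(a)/R(a)}\ge\frac{R(a)}{R(b)},
\end{equation}
and let $[\cdot]$ denote the average over $m_a$. Then $D(a,b)=-p[\ln z]$ and $[z^p]\le1$. Since $R_u(b)=R_u(a)+(b-a)/T$ and $R'(a)/R(a)=[1/(TR_u(a))]$,
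\begin{equation}\label{eq:mean_z}
[z]=\frac{R(a)+(b-a)R'(a)}{R(b)}.
\end{equation}
Let $Q=\frac{p}{p-1}R(b)/R(a)$. For $z\ge R(a)/R(b)$,
\begin{equation}
z^p-1-p\ln z\le Q\,\big(z^p-1-p(z-1)\big).
\end{equation}
Indeed, the left side and the bracket both vanish at $z=1$, their derivatives both have the sign of $z-1$, and the ratio of these derivatives is
\begin{equation}
\frac{z^p-1}{z^p-z}\le\frac{p}{p-1}\max(1,1/z)\le Q.
\end{equation}
Rearranging, $-p\ln z\le(Q-1)(z^p-1)+Qp(1-z)$. Averaging and using \cref{eq:mean_z},
\begin{equation}
D(a,b)\le\frac{p^2}{p-1}\,\frac{R(b)-R(a)-(b-a)R'(a)}{R(a)}.
\end{equation}
Let $\chi=\ln R'$, which is non-decreasing. The numerator is $\int_a^b(R'(t)-R'(a))\diff t$, and $R'(t)-R'(a)\le R'(t)(\chi(t)-\chi(a))$. Exchanging the order of integration,
\begin{equation}\label{eq:dummy_step}
D(a,b)\le\frac{p^2}{p-1}\int_{(a,b]}\frac{R(b)-R(x)}{R(a)}\diff\chi(x).
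\end{equation}

\subsection{Sum over steps}

For a step with $b\le T$ that covers $x$, the integrand in \cref{eq:dummy_step} is $(e^{\zeta/p}-1)e^{\zeta'/p}$. By \cref{eq:cover}, this expression has mean at most $p/(p-1)^2$. Apply \cref{eq:window} with $h^\star=T$, and then \cref{eq:slope}. For $h<T$ with $X(h)>0$ we find
\begin{equation}
V(h)\le9+2\Big(\frac{p}{p-1}\Big)^3\big(\chi(T)-\chi(h)\big)\le9+16\,\psi(h),\qquad\psi(h)\equiv\ln\frac{h}{TR(h)},
\end{equation}
while $V(h)\le9$ for $h\ge T$.

It remains to bound $\psi(h_j)$ when $h_j<T$. The constant $Z_\xi$ equals $\Gamma(p+1)T^{-p}$ times the probability that a gamma variable of shape $p$ is at most $T$. Since $T\ge2p$, Markov's inequality gives
\begin{equation}\label{eq:Zxi}
Z_\xi\ge\frac{\Gamma(p+1)}{2T^p}\ge\frac12\Big(\frac{p}{eT}\Big)^p.
\end{equation}
The function $\psi$ is non-increasing, because $R$ is convex and $R(0)=0$. Therefore
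\begin{equation}
e^{-j}=\frac{1}{ZZ_\xi}\int_0^{h_j}\Big(\frac hT\Big)^pe^{-p\psi(h)}e^{-h}\diff h\le2e^{A-p\psi(h_j)}.
\end{equation}
Thus $\psi(h_j)\le(A+j+1)/p$. As $p\ge2$, we get $V(h_j)\le9+16A/p+16j$, and so $W\le25+16A/p$. The extended problem has $\ln(\tilde L_\text{max}/(ZZ_\xi))=A-\ln Z_\xi$, and \cref{eq:Zxi} bounds this as claimed.

\section{Bound for estimators that use only likelihood values}\label{app:lower}

Here we prove \cref{prop:lower}. Let $X$ and $\rho$ be as in \cref{app:V} for $\Lambda=1$. For general $\Lambda$, the values of $\ln E$ in each thread form a Poisson process of intensity $\rho(\lambda-\ln\Lambda)$. We first bound $\mathcal I=\int\rho'^2/\rho\diff\lambda$, where primes now denote derivatives in $\lambda$.

For $\Lambda=1$ the prior energy is a gamma variable of shape $d/2$, so $X'\propto\exp(\lambda d/2-e^\lambda)$. This is log-concave. Hence $\rho$ is non-increasing from its limit $d/2$ at $\lambda=-\infty$, and $\rho'/\rho=d/2-e^\lambda-\rho$. \Cref{app:rays} applies with $\kappa=1$ and $B=8d$. It gives $\rho'\ge-B$ and, by \cref{eq:rho_lower}, $\rho(\lambda_0)\ge1/11$.

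The levels $\lambda\le\lambda_0$ thus contribute at most $B\int(-\rho'/\rho)\diff\lambda\le B\ln(11d/2)$ to $\mathcal I$. For $\lambda>\lambda_0$ we have $\rho\diff\lambda\le2\diff X$ and, by \cref{eq:rho_upper}, $\rho^2\le2B$. These levels contribute at most
\begin{equation}
2\int\big(2(e^\lambda-d/2)^2+4B\big)\diff X\le2d+8B.
\end{equation}
So $\mathcal I\le C_0\,d\ln2d$ for an absolute constant $C_0\ge2$.

Compare $\Lambda=1$ with $\Lambda=e^\eta$, where $\eta=(C_0Md\ln2d)^{-1/2}\le1$. The Hellinger affinity between the two distributions of the $M$ Poisson processes is
\begin{equation}
\exp\Big(-\frac M2\int\big(\sqrt{\rho(\lambda)}-\sqrt{\rho(\lambda-\eta)}\big)^2\diff\lambda\Big)\ge e^{-M\eta^2\mathcal I/8}\ge e^{-1/8}.
\end{equation}
Their total variation distance is therefore at most $\sqrt{1-e^{-1/4}}<1/2$. On the other hand, $\ln Z=-\frac d2\ln(1+\Lambda)$ differs between them by at least $\eta d/4$. For one of the two values of $\Lambda$, any estimator must therefore err by at least $\eta d/8$ with probability at least $1/4$. This proves the proposition.

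\end{document}
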